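\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}^*}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Ergodicity of Adaptive Elliptical Slice Sampling:\\ A Sharp Threshold without Shape Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
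A black-box adaptive sampler needs a guarantee that can be checked from coarse information about the target. For the adaptive generalized elliptical slice sampler (AGESS), the existing ergodicity theorem requires a compact parameter set and nearly elliptical level sets, and its hypotheses force sub-Gaussian tails. We replace these by growth conditions. Suppose the reference distribution is of Student type, the negative log-density on $\R^P$ grows between the orders $|x|^a$ and $|x|^b$, and the $j$th gap between updates is at least of order $j^\beta$. We show that every update rule gives a stable sampler when $P(1/a-1/b)<1+\beta$, with a local thickness condition needed only if the left side is at least one. For $P\ge3$ the threshold is sharp: above it, the sampler can escape to infinity under bounded, vanishing updates. We also treat polynomial tails of any index and, for a Gaussian reference, all bounded lower semi-continuous transformed likelihoods. In each case we obtain a total variation bound, a strong law, and ergodicity for tight parameters with vanishing updates. Compactness is unnecessary when a fixed kernel is mixed in, as is done in practice. For the light-tailed classes, the unconstrained sampler then learns the target mean and covariance and is ergodic.
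\end{abstract}

\section{Introduction}

Adaptive Markov chain Monte Carlo (MCMC) methods tune their kernels while they run, so their output is not a Markov chain. Proofs of validity mostly take one of three routes. The first asks the kernels to share a drift function \citep{am06,rr07,af10,air}. The second asks them to contract uniformly, either in a Wasserstein distance \citep{hlrr} or in total variation after the state space has been mapped to a sphere \citep{bell,waage}. The third assumes that states and parameters are bounded in probability \citep{chotard}, which must then be verified by other means. For random walk samplers, ergodicity with unbounded parameters is known when the target has light tails and regular contours \citep{sv10,v11}.

Elliptical slice sampling \citep{murray} applies the shrinkage procedure of \citet{neal} along a random ellipse generated by a Gaussian reference distribution, and \citet{nishihara} extended it to heavier-tailed references. \citet{mt} recently proposed learning the location and scale of the reference at increasingly rare times. Their Theorem~2 is, to our knowledge, the only ergodicity result for the resulting sampler, AGESS. It takes the first route, building on \citet{nrs}, and has three restrictions. The parameters must stay in a compact set, although the algorithm specified for the case studies does not constrain them. The level sets of the transformed likelihood must be close to ellipsoids in the tails, which excludes even the banana distribution. Finally, as we show below, the tail hypothesis forces the target to be sub-Gaussian whichever reference is used. Are these restrictions properties of the sampler or of the proof?

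We answer this with an argument that needs no common one-step drift function. A frozen kernel preserves the target, so even a long run of it rarely climbs far into regions of lower density. The negative log-density can therefore creep upward only through the updates, and $T$ steps contain $O(T^{1/(1+\beta)})$ of these. Meanwhile, the first point proposed on each ellipse offers a direct way back. Comparing the two effects leads to three results. (1)~\textbf{Ergodicity without shape conditions.} Theorem~\ref{thm:main} covers the setting of \citet{mt}, targets with stretched exponential tails and arbitrarily shaped contours, and, by a separate spectral argument, polynomial tails. (2)~\textbf{Unconstrained adaptation.} Corollary~\ref{cor:moments} validates the implemented sampler for the light-tailed classes, with no projection or regularization. (3)~\textbf{A sharp threshold.} Theorem~\ref{thm:sharp} shows that our condition linking the dimension, the tails and the schedule cannot be relaxed beyond its boundary case when $P\ge3$.

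Section~\ref{sec:sampler} defines the sampler and Section~\ref{sec:theory} establishes ergodicity. Section~\ref{sec:examples} gives examples and counterexamples, one of which shows that the earlier theorem needs a proviso on the size of the updates. Section~\ref{sec:discussion} discusses what remains open. The proofs are in the Supplementary Materials that follow it.

\section{The Adaptive Sampler}
\label{sec:sampler}

Let $\mu$ denote both the target distribution on $\R^P$ and its Lebesgue density, and let $\X=\{\mu>0\}$. We write $\br{x}=1+|x|$, and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ for the total variation distance. A parameter is a pair $\gamma=(v,\Sigma)$ in $\Y=\R^P\times S^P_{++}$. It determines the quadratic form $q_\gamma(x)=(x-v)^\top\Sigma^{-1}(x-v)$ and the \textit{transformed likelihood} $\Ls_\gamma(x)=\mu(x)/g(q_\gamma(x))$. The two families of references are described by the generator $g$, a scale $\sigma_\gamma$ and a density $\psi$ on $\R^P$:
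\[
\begin{array}{llll}
\text{Gaussian:} & g(t)=e^{-t/2}, & \sigma_\gamma^2=1, & \psi(\zeta)\propto e^{-|\zeta|^2/2};\\[2pt]
\text{Pearson VII:} & g(t)=(1+t/m)^{-M}, & \sigma_\gamma^2=m+q_\gamma, & \psi(\zeta)\propto(1+|\zeta|^2)^{-M-P/2}.
\end{array}
\]
Here $m>0$ and $M>P/2$ are fixed. The second family contains the multivariate $t$-distributions.

A transition from $x\in\X$ draws $\zeta\sim\psi$ and an independent uniform $U$ on $(0,1)$, and forms the ellipse
\[
Y_\theta=v+(x-v)\cos\theta+\sigma_\gamma(x)\Sigma^{1/2}\zeta\sin\theta .
\]
An angle is \textit{acceptable} if $\Ls_\gamma(Y_\theta)>U\Ls_\gamma(x)$. Angles are drawn uniformly from a bracket around $0$, which starts as the whole circle and is cut at each rejected angle. The new state is $Y_\Theta$, where $\Theta$ is the first acceptable angle drawn. We denote this kernel by $H_\gamma$. If $\mu$ is lower semi-continuous, the loop ends almost surely and $H_\gamma$ is reversible with respect to $\mu$. This is due to \citet{htr} for the Gaussian reference and is Theorem~1 of \citet{mt} in general. The proof of the latter fixes $\gamma$ and uses only that $\Ls_\gamma$ is positive, finite and lower semi-continuous on $\X$.

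The implementation in \citet[Supplementary Section~5]{mt} also uses a fixed parameter $\gamma_0$, a device familiar from \citet{rr09}, and a sweep $S_\gamma$. The sweep updates each coordinate $i$ in turn by applying the one-dimensional sampler with parameter $(v_i,\Sigma_{ii})$ to its full conditional. We therefore work with
\[
K_\gamma=\epsilon_AH_{\gamma_0}+\epsilon_BS_\gamma+(1-\epsilon_A-\epsilon_B)H_\gamma ,
\qquad \epsilon_A,\epsilon_B\ge0,\quad \epsilon_A+\epsilon_B\le 1 .
\]
Every $K_\gamma$ preserves $\mu$. Algorithm~1 of \citet{mt} is the case $\epsilon_A=\epsilon_B=0$.

Updates take place at deterministic times $0=N_0<N_1<\cdots$, whose gaps satisfy
\[
n_j:=N_j-N_{j-1}\ge cj^\beta\qquad\text{for some }c,\beta>0 .
\]
The steps $n\in(N_{j-1},N_j]$ form the $j$th \textit{epoch}. For these steps,
\[
\pr(X_n\in\cdot\mid\F_{n-1})=K_{\Gamma_j}(X_{n-1},\cdot),
\]
where $(\F_n)$ is a filtration to which $(X_n)$ is adapted and $\Gamma_j$ is $\F_{N_{j-1}}$-measurable. An \textit{update rule} is any such choice of $(\Gamma_j)$. We write $\ell(n)=n-N_{j-1}$ for the number of steps since the last update.

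\section{Ergodicity of AGESS}
\label{sec:theory}

We measure the position of the sampler by the \textit{energy}
\[
W(x)=1+\log\{\sup\mu/\mu(x)\}\in[1,\infty],
\]
and abbreviate $W_n=W(X_n)$. Positive constants $c$ and $C$ may change from line to line. They never depend on the state or the update rule.

\begin{assumption}[Regularity]\label{a:reg}
The density $\mu$ is bounded and lower semi-continuous, and $E(e^{sW_0})<\infty$ for some $s>0$.
\end{assumption}

\begin{assumption}[Anchor]\label{a:anchor}
One of the following holds.
\begin{enumerate}
\item[(a)] $\epsilon_A>0$. We then put $\Y_0=\{\gamma_0\}$ and call every $\gamma\in\Y$ admissible.
\item[(b)] $\epsilon_A=0$, $\epsilon_B<1$, and all $\Gamma_j$ lie in a fixed compact set $\Y_0\subset\Y$. We then call the elements of $\Y_0$ admissible.
\end{enumerate}
\end{assumption}

Assumption~\ref{a:reg} allows any fixed starting point in $\X$. Under Assumption~\ref{a:anchor}, each admissible $K_\gamma$ applies an \textit{anchor kernel} $H_{\gamma'}$, $\gamma'\in\Y_0$, with a fixed positive probability. Our tail assumption uses two notions that involve only the target.

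\begin{definition}[Descent Index and Thickness]
The target has \textit{descent index} $k\ge0$ if there are $R,c,\eta,w_0>0$ such that
\begin{equation}\label{eq:index}
\frac1{\br{x}^P}\int_{|y|\le R\br{x}}\{W(x)-W(y)-W(x)^\eta\}_+\,\dd y\ \ge\ c\,W(x)^{1-k}
\end{equation}
for all $x\in\X$ with $W(x)\ge w_0$. It is \textit{thick} if there are $\delta,p>0$ such that every $x\in\X$ has a radius $\rho\in[\delta W(x)^{-p},1]$ for which the set $\{y:|y-x|\le\rho,\ W(y)\le W(x)+1\}$ has volume at least $\delta\rho^P$.
\end{definition}

\begin{assumption}[Tails]\label{a:tails}
One of the following holds.
\begin{enumerate}
\item[(G)] The reference is Gaussian, and $\sup_{\gamma\in\Y_0}\Ls_\gamma(x)\le C\br{x}^r$ for some $r\in[0,1)$.
\item[(L)] The reference is Pearson VII, $W(x)\ge c\br{x}^a$ for some $a>0$, and $\mu$ has descent index $k$. Moreover, either $k<1$, or $k<1+\beta$ and $\mu$ is thick.
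\item[(H)] The reference is Pearson VII, and $c\br{x}^{-P-\nu}\le\mu(x)\le C\br{x}^{-P-\nu}$ for some $\nu>0$.
\end{enumerate}
\end{assumption}

Informally, the sampler needs about $w^k$ steps to shed a fixed fraction of an energy $w$. Thickness is a weak local condition: given $W\ge c\br{x}^a$, it holds whenever $W$ has a local Lipschitz constant of polynomial growth, and it also permits discontinuities. In case (H) the target may be heavier-tailed than the reference and need not have a mean.

For comparison, \citet{mt} assume that the parameters lie in a compact set $\Y_0$, and that $\Ls_\gamma$ is lower semi-continuous and bounded away from $0$ and $\infty$ on bounded subsets of the open set $\X$. When $\X$ is unbounded, their Assumption~5 asks for a positive definite form $Q(x)=(x-v_0)^\top A^{-1}(x-v_0)$ and constants $t_0>0$, $\alpha\in(0,1)$ such that, for all $\gamma\in\Y_0$,
\begin{align}
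&\Ls_\gamma(y)>\Ls_\gamma(x) &&\text{if } Q(x)\ge t_0,\ Q(y)<\alpha Q(x),\label{eq:subcover}\\
&\Phi_\gamma(t')\le\Phi_\gamma(t)/(1+t'-t) &&\text{if } t'\ge t\ge t_0,\label{eq:dimtails}
\end{align}
where $\Phi_\gamma(t)=\sup_{Q(x)=t}\Ls_\gamma(x)$. It also requires $\alpha$ to be close enough to $1$, which we shall not need. Their drift argument counts every proposal in the inner ellipsoid as accepted, so for unbounded $\X$ it concerns $\X=\R^P$.

\begin{proposition}[Scope of the Assumptions]\label{p:scope}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\mu$ be bounded and lower semi-continuous, and suppose that
\begin{equation}\label{eq:envelope}
c\br{x}^a\le W(x)\le C\br{x}^b,\qquad 0<a\le b\le\infty,
\end{equation}
where $b=\infty$ means that no upper bound is imposed. Then $\mu$ has descent index $k=P(1/a-1/b)$.
\item[(b)] Suppose the assumptions of \citet{mt} hold, with $\X$ bounded or $\X=\R^P$, and fix $X_0\in\X$. Then $\mu(x)\le Ce^{-c|x|^2}$ and Assumptions~\ref{a:reg}--\ref{a:tails} hold, through (G) with $r=0$ or through (L) with $k=P/(P+2)<1$.
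\end{enumerate}
\end{proposition}

Our first step is to bound how quickly the energy can rise. Part~(a) below holds over the whole parameter space, which is why compactness can be dropped. Part~(b) says that an entire epoch raises the energy by only a logarithmic amount.

\begin{proposition}[Energy Gain]\label{p:gain}
Suppose Assumptions~\ref{a:reg} and~\ref{a:anchor} hold.
\begin{enumerate}
\item[(a)] There is $C_1\ge e$ such that $\int e^{\{W(y)-W(x)\}_+/2}K_\gamma(x,\dd y)\le C_1$ for all $x\in\X$ and $\gamma\in\Y$.
\item[(b)] Let the reference be Pearson VII, let $\mu$ be thick, and let $W(x)\ge c\br{x}^a$. Then, uniformly in admissible $\gamma$, $x\in\X$, $n\ge1$ and $u\ge0$, the Markov chain with kernel $K_\gamma$ started at $x$ satisfies
\[
\pr\Big(\max_{i\le n}W_i>W(x)+u\Big)\le Cn\{W(x)+u\}^Ce^{-cu}.
\]
\end{enumerate}
\end{proposition}

Setting this gain against the descent \eqref{eq:index} shows that the adaptive process is stable. This in turn gives a quantitative form of the containment condition of \citet{rr07}.

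\begin{proposition}[Stability]\label{p:stable}
Suppose Assumptions~\ref{a:reg}--\ref{a:tails} hold, in case (G) or (L). There are $c,C,\varepsilon>0$, independent of the law of $X_0$, such that
\[
\sup_{n\ge0}\pr(W_n>w)\le\pr(W_0>3w/4)+Ce^{-cw^\varepsilon}\qquad(w\ge1).
\]
\end{proposition}

\begin{proposition}[Containment with a Rate]\label{p:contain}
Suppose Assumptions~\ref{a:reg}--\ref{a:tails} hold, and let $\Delta_\ell(x)=\sup_\gamma\|K_\gamma^\ell(x,\cdot)-\mu\|$, the supremum being over admissible $\gamma$. Then $\mu(W^q)$ and $\sup_nE(W_n^q)$ are finite for every $q>0$, and there are $c,C,\kappa>0$ such that
\[
\sup_{n\ge0}E\{\Delta_\ell(X_n)\}\le Ce^{-c\ell^\kappa}\qquad(\ell\ge0).
\]
\end{proposition}

\begin{theorem}[Ergodicity]\label{thm:main}
Suppose Assumptions~\ref{a:reg}--\ref{a:tails} hold. There are $c,C,\kappa>0$ such that the following hold for every update rule.
\begin{enumerate}
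\item[(i)] For all $n\ge1$, \ $\|\pr(X_n\in\cdot)-\mu\|\le C\exp\{-c\,\ell(n)^\kappa\}$.
\item[(ii)] If $f$ is measurable and $f/W^q$ is bounded for some $q$, then $n^{-1}\sum_{t=1}^nf(X_t)\to\mu(f)$ almost surely. The root mean squared error is $O(n^{-1/2}+n^{-\beta/(1+\beta)})$.
\item[(iii)] Suppose that $(\Gamma_j)$ is tight in $\Y$ and $\Gamma_{j+1}-\Gamma_j\to0$ in probability, or that $\sup_x\|K_{\Gamma_{j+1}}(x,\cdot)-K_{\Gamma_j}(x,\cdot)\|\to0$ in probability. Then $\|\pr(X_n\in\cdot)-\mu\|\to0$.
\end{enumerate}
\end{theorem}

Part~(i) gives convergence along every sequence of times with $\ell(n)\to\infty$, and hence along a set of times of density one, whatever the updates are. Some proviso like that in~(iii) is needed for the remaining times, even under the assumptions of \citet{mt}; see Section~\ref{sec:proviso}. The update rule used in practice satisfies it automatically. That rule starts from $(\tilde v_0,\tilde\Sigma_0)=\gamma_0$, takes $\omega_n=(n+1)^{-d}$, and sets
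\begin{equation}\label{eq:rule}
\begin{gathered}
\tilde v_n=(1-\omega_n)\tilde v_{n-1}+\omega_nX_n,\\
\tilde\Sigma_n=(1-\omega_n)\tilde\Sigma_{n-1}+\omega_n(X_n-\tilde v_n)(X_n-\tilde v_n)^\top,\qquad
\Gamma_{j+1}=(\tilde v_{N_j},\tilde\Sigma_{N_j}).
\end{gathered}
\end{equation}

\begin{corollary}[Unconstrained Adaptation]\label{cor:moments}
Let $\epsilon_A>0$ and $0<d\le1$, and suppose Assumption~\ref{a:reg} and either (G) or (L) hold. Under the rule \eqref{eq:rule}, $\Gamma_j$ converges in probability to the mean and covariance of $\mu$, and $\|\pr(X_n\in\cdot)-\mu\|\to0$.
\end{corollary}

\section{Illustrative Examples and Counterexamples}
\label{sec:examples}

\subsection{Targets Covered}

Consider a Gaussian prior and any bounded, lower semi-continuous likelihood. If the fixed kernel $H_{\gamma_0}$ is the ordinary elliptical slice sampler for that prior, then (G) holds and Corollary~\ref{cor:moments} applies. The likelihood may be multimodal, and it may vanish outside an arbitrary open set.

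With a $t$ reference, Proposition~\ref{p:scope}(a) reduces the verification to reading off two exponents. The ReLU regression posterior of \citet{mt} has $a=b=2$, and logistic regression with a Laplace prior has $a=b=1$. Both have $k=0$ in every dimension. The two-dimensional banana and twin banana targets of that paper have $a=2$, with $b=4$ and $b=8$, so $k=1/2$ and $k=3/4$. Corollary~\ref{cor:moments} covers all four targets for every $\beta>0$. The Laplace example violates \eqref{eq:dimtails}, since it is not sub-Gaussian. The banana violates \eqref{eq:subcover}, since its energy is quadratic along the ridge and quartic along one axis.

Taking $b=\infty$ shows that every thick, lower semi-continuous target with $\mu(x)\le Ce^{-c|x|^a}$ is covered once $\beta>P/a-1$. Doubling the epoch lengths therefore works for all such targets, without knowledge of $a$.

\subsection{Why the Updates Must Vanish}
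\label{sec:proviso}

\citet{mt} infer diminishing adaptation from the increasing rarity of the updates. For deterministic update times this inference is not valid, as \citet[Section~3.4]{air} observed in general. It fails for AGESS in particular.

Let $\mu$ be uniform on $(-1,1)$, let the reference be Gaussian, and let $\epsilon_A=\epsilon_B=0$. Put $A=(-1,0)$ and $F(\gamma)=\int_AH_\gamma(x,A^c)\mu(\dd x)$, which is positive. For $\gamma=(-2,\tau^2)$ we have $Y_\theta\le x+\tau|\zeta|$, so $F(\gamma)\to0$ as $\tau\to0$. We may thus choose $\gamma,\gamma'$ with $F(\gamma)<F(\gamma')$. Set $\Gamma_{j+1}=\gamma$ if $X_{N_j}\in A$, and $\Gamma_{j+1}=\gamma'$ otherwise. All assumptions of \citet{mt} hold. However, Theorem~\ref{thm:main}(i) and reversibility give
\[
\pr(X_{N_j+1}\in A)\to\mu(A)-F(\gamma)+F(\gamma')\ne\mu(A).
\]
Their theorem should therefore be read with diminishing adaptation as a hypothesis. In that form, for bounded $\X$ or $\X=\R^P$, it follows from Proposition~\ref{p:scope}(b) and Theorem~\ref{thm:main}(iii).

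\subsection{Sharpness of the Threshold}

Under \eqref{eq:envelope}, Theorem~\ref{thm:main} applies to every thick target when $P(1/a-1/b)<1+\beta$. On the other side of this threshold, all three of its conclusions can fail.

\begin{theorem}[Escape to Infinity]\label{thm:sharp}
Let $P\ge3$, $\beta>0$ and $0<a<b\le\infty$ satisfy $P(1/a-1/b)>1+\beta$. Take any Pearson VII reference, $n_j=\lfloor j^\beta\rfloor$, $\gamma_0=(0,I)$, $\epsilon_A\in[0,1)$ and $\epsilon_B=0$. There exist a positive, thick, lower semi-continuous target satisfying \eqref{eq:envelope}, a starting point, and an update rule with values in a compact set and with $|\Gamma_{j+1}-\Gamma_j|\le1/\log(j+1)$, such that
\[
\pr(|X_n|\to\infty)\ge1/2 .
\]
\end{theorem}

The target places small balls at the corners of a staircase, and the update rule stretches $\Sigma$ toward the next ball. The idea of steering an adaptive sampler up a staircase comes from the Gibbs sampler example of \citet{lrr}. The additional difficulty here is that an ellipse can carry the sampler from any ball straight back to the bulk of the target. The rate of these returns determines the threshold.

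\section{Discussion}
\label{sec:discussion}

For light-tailed targets, the stability of AGESS can be guaranteed by comparing how quickly the sampler descends with how often it adapts. The error rate in Theorem~\ref{thm:main}(ii) equals the one that \citet{air} obtain from a simultaneous geometric drift condition, which we do not assume. The affine tuning scheme of \citet{schar} is closely related to AGESS, but its ergodicity result concerns finitely many updates. Case (H) is in the spirit of \citet{kamatani}, who showed that Metropolis proposals whose scale grows with $|x|$ can be geometrically ergodic for heavy-tailed targets.

Several questions remain. We have not settled the boundary case $P(1/a-1/b)=1+\beta$, sharpness for $P\le2$, or the necessity of thickness. Theorem~\ref{thm:sharp} uses an adversarial rule, so the rule \eqref{eq:rule} may be stable for a larger class of targets. We have not tracked the dependence of the constants on the dimension or optimized $\kappa$; under the hypotheses of \citet{mt}, their drift condition gives $\kappa=1$. Finally, posteriors with unbounded densities, such as that of the centered horseshoe model, fall outside Assumption~\ref{a:reg}.

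\appendix
\section*{Supplementary Materials}

\section{Properties of the Shrinkage Algorithm}

We represent angles in $(-\pi,\pi]$. For $\sin\theta\ne0$, the point $Y_\theta$ has density
\begin{equation}\label{eq:f}
f_\theta(x,y)=\frac{\psi(\zeta_\theta)}{\{\sigma_\gamma(x)|\sin\theta|\}^P\sqrt{\det\Sigma}},\qquad
\zeta_\theta=\frac{\Sigma^{-1/2}\{y-v-(x-v)\cos\theta\}}{\sigma_\gamma(x)\sin\theta}.
\end{equation}
Let $\phi_1,\phi_2,\dots$ be independent uniform angles, independent of $(U,\zeta)$. Call $\phi_i$ a \textit{candidate} if at least one of the two arcs joining it to $0$ contains none of $\phi_1,\dots,\phi_{i-1}$. This says that $\phi_i$ lies in the bracket left by the earlier candidates. By rejection sampling, each successive candidate is uniform on that bracket. We may therefore take $\Theta$ to be the first acceptable candidate.

\begin{lemma}[Candidates]\label{l:cand}
\leavevmode
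\begin{enumerate}
\item[(a)] $\pr(\Theta\in\dd\theta,\,Y_\Theta\in\dd y)\le2|\theta|^{-1}f_\theta(x,y)\,\dd\theta\,\dd y$.
\item[(b)] For $0<t\le\pi$, let $\theta^*_t$ be the first $\phi_i$ in $(-t,t)$. It is uniform on $(-t,t)$ and independent of $(U,\zeta)$. If it is acceptable, then $\Theta=\theta^*_t$ or $|\Theta|\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The candidates are independent of $\zeta$, and their intensity at $\theta$ is at most
\[
\frac1{2\pi}\sum_{i\ge0}\Big\{\Big(1-\frac{|\theta|}{2\pi}\Big)^i+\Big(\frac{|\theta|}{2\pi}\Big)^i\Big\}=\frac1{|\theta|}+\frac1{2\pi-|\theta|}\le\frac2{|\theta|}.
\]
This proves (a). For (b), all angles before $\theta_t^*$ lie outside $(-t,t)$. Hence $\theta^*_t$ is a candidate, and if it is acceptable the algorithm stops at it or earlier.
\end{proof}

By lower semi-continuity there is a ball $B_*$ on which $W$ is bounded. We fix it from now on. For the Pearson VII reference, uniformly over $\gamma\in\Y_0$,
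\begin{equation}\label{eq:comparable}
\sigma_\gamma(x)\asymp\br{x},\qquad \Ls_\gamma(x)\asymp\mu(x)\br{x}^{2M}.
\end{equation}
The next lemma keeps only the first proposal, as in \citet{nrs} and \citet{mt}, but tracks the dependence on $x$.

\begin{lemma}[First Proposal]\label{l:first}
Under Assumptions~\ref{a:reg} and~\ref{a:anchor}, the following hold uniformly in $x\in\X$ and admissible $\gamma$. For the Pearson VII reference and any $R>0$,
\[
K_\gamma(x,\dd y)\ge\frac{c_R}{\br{x}^P}\min\Big\{1,\frac{\mu(y)\br{y}^{2M}}{\mu(x)\br{x}^{2M}}\Big\}\one\{|y|\le R\br{x}\}\,\dd y .
\]
In case (G), $K_\gamma(x,\dd y)\ge c\br{x}^{-1-r}\one_{B_*}(y)\,\dd y$.
\end{lemma}

\begin{proof}
It suffices to bound $H_\gamma$ for $\gamma\in\Y_0$. The first proposal has density $(2\pi)^{-1}\int f_\theta(x,y)\dd\theta$ and is accepted with probability $\min\{1,\Ls_\gamma(y)/\Ls_\gamma(x)\}$. In the Pearson case, $\zeta_\theta$ is bounded for $\theta\in[\pi/4,\pi/2]$ and $|y|\le R\br{x}$. So $f_\theta\ge c_R\br{x}^{-P}$ there, and \eqref{eq:comparable} gives the claim. In case (G), $\zeta_\theta$ is bounded for $|\theta-\pi/2|\le1/\br{x}$ and $y\in B_*$. There $f_\theta\ge c$, and the acceptance probability is at least $c\br{x}^{-r}$.
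\end{proof}

\begin{lemma}[Continuity]\label{l:cont}
Under Assumption~\ref{a:reg}, for each $x\in\X$ and $n\ge1$, the map $\gamma\mapsto K^n_\gamma(x,\cdot)$ is continuous on $\Y$ in total variation.
\end{lemma}

\begin{proof}
Consider $H_\gamma(x,\cdot)$ and condition on the candidates $\theta_1,\theta_2,\dots$. Almost surely they have nonzero sines and accumulate at $0$. By lower semi-continuity the algorithm then stops, for every $\gamma$. Put $R_\gamma=\Ls_\gamma/\Ls_\gamma(x)$. The stopping index $i$ and the output $y$ have the joint probability density
\[
f_{\theta_i}(x,y)\Big[\min\{1,R_\gamma(y)\}-\max_{l<i}R_\gamma(y_l)\Big]_+ ,
\]
where an empty maximum is $0$ and
\[
y_l=v+(x-v)\cos\theta_l+\frac{\sin\theta_l}{\sin\theta_i}\{y-v-(x-v)\cos\theta_i\}.
\]
Each $y_l$ is a fixed nonzero multiple of $y$ plus a vector that is continuous in $\gamma$. Translation is continuous in $L^1_{\rm loc}$, so $\mu(y_l)$ is continuous in $\gamma$, locally in measure as a function of $y$. The same is then true of the displayed density. Scheff\'e's lemma, applied along almost everywhere convergent subsequences, gives continuity in total variation. Dominated convergence removes the conditioning.

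The same proof applies to each coordinate update. The property passes to mixtures. It also passes to compositions, by dominated convergence in
\[
\|(A_{\gamma'}B_{\gamma'}-A_\gamma B_\gamma)(x,\cdot)\|\le\|(A_{\gamma'}-A_\gamma)(x,\cdot)\|+\int A_\gamma(x,\dd y)\|(B_{\gamma'}-B_\gamma)(y,\cdot)\| .\qedhere
\]
\end{proof}

In particular, the suprema over parameters that appear inside expectations can be taken over countable dense sets, so they are measurable.

\section{Proofs of Theorems and Propositions}

We will use the following tail bound. If $W(x)\ge c\br{x}^a$, then integration in polar coordinates gives, for $w\ge1$,
\begin{equation}\label{eq:mutail}
\mu(W>w)\le C\int e^{-\max(w,\,c|y|^a)}\dd y\le Cw^{P/a}e^{-w}.
\end{equation}

\subsection{Proposition \ref{p:scope}}

\begin{proof}
Choose $R\ge1$ with $B_*\subset\{|y|\le R\}$. For $\eta<1$ and large $W(x)$, the ball $B_*$ alone contributes at least
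\begin{equation}\label{eq:bulk}
c\,W(x)\br{x}^{-P}
\end{equation}
to the left side of \eqref{eq:index}.

(a) Take $\eta=1/2$, and note that $\br{x}^{-P}\ge cW(x)^{-P/a}$. If $b=\infty$, the claim follows from \eqref{eq:bulk}. If $b<\infty$, take $c_1$ small. For large $W(x)$, the ball $\{|y|\le c_1W(x)^{1/b}\}$ lies in $\{|y|\le\br{x}\}$, and $W(y)\le W(x)/2$ on it. It therefore contributes at least $cW(x)^{1+P/b-P/a}$.

(b) Since $\X$ is open, extending $\mu$ by zero preserves lower semi-continuity. If $\X$ is bounded, then $W$ and $\Ls_\gamma$ are bounded on $\X$, and \eqref{eq:index} is vacuous for large $w_0$.

Now let $\X=\R^P$. Apply \eqref{eq:dimtails} on each of $n$ equal subintervals of $[t,t']$ and let $n\to\infty$. This gives
\[
\Phi_\gamma(t')\le e^{-(t'-t)}\Phi_\gamma(t)\qquad(t'\ge t\ge t_0).
\]
Hence $\mu\le\Ls_\gamma\le Ce^{-Q}$ uniformly over $\Y_0$. This proves the sub-Gaussian bound and, for the Gaussian reference, (G).

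For the Pearson reference, fix $\gamma\in\Y_0$ and let $Q(x)\ge2t_0$. If $Q(y)<\alpha Q(x)/2$, then \eqref{eq:subcover}, applied to the points of the contour $\{Q=Q(x)/2\}$, gives
\[
\Ls_\gamma(y)\ge\Phi_\gamma(Q(x)/2)\ge e^{Q(x)/2}\Ls_\gamma(x).
\]
After enlarging $R$, these $y$ fill a subset of $\{|y|\le R\br{x}\}$ of volume at least $c\br{x}^P$. By \eqref{eq:comparable}, they satisfy $W(x)-W(y)\ge c\br{x}^2$ when $|x|$ is large. Take $\eta=1/(P+2)$ and let $W(x)$ be large. If $\br{x}\ge W(x)^\eta$, these points contribute at least $cW(x)^{2\eta}$ to \eqref{eq:index}. Otherwise \eqref{eq:bulk} is at least $cW(x)^{1-P\eta}=cW(x)^{2\eta}$. Thus \eqref{eq:index} holds with $k=1-2\eta=P/(P+2)$.
\end{proof}

\subsection{Proposition \ref{p:gain}}

\begin{proof}
(a) By the Cauchy--Schwarz inequality, $q_\gamma(Y_\theta)\le q_\gamma(x)+\sigma_\gamma(x)^2|\zeta|^2$ for every $\theta$. So $g(q_\gamma(Y_\theta))/g(q_\gamma(x))\ge\xi$, where $\xi=e^{-|\zeta|^2/2}$ for the Gaussian reference and $\xi=(1+|\zeta|^2)^{-M}$ for the Pearson reference. Acceptance then implies $\mu(Y_\Theta)>U\xi\mu(x)$, and hence
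\[
e^{\{W(Y_\Theta)-W(x)\}_+/2}\le(U\xi)^{-1/2}.
\]
The right side is integrable, and its law does not depend on $x$ or $\gamma$. This proves the bound for $H_\gamma$. For $S_\gamma$, multiply the $P$ one-dimensional bounds. We record the consequence
\begin{equation}\label{eq:short}
\pr\Big(\max_{i\le L}W_i>W_0+u\Big)\le C_1^Le^{-u/2}.
\end{equation}

(b) We first show that each step has a fixed chance of producing a well spread output. Let $\gamma'\in\Y_0$, let $\rho$ be the thickness radius at $x$, and put $t=\rho/\br{x}\le1$. For $t/2\le|\theta|<t$ and $|y-x|\le\rho$, we have
\[
\sigma_{\gamma'}(x)|\sin\theta|\asymp\rho,\qquad |y-v-(x-v)\cos\theta|\le\rho+|x-v|t^2\le C\rho .
\]
So $f_\theta(x,y)\ge c\rho^{-P}$. If also $W(y)\le W(x)+1$, then $\Ls_{\gamma'}(y)\ge c\Ls_{\gamma'}(x)$ by \eqref{eq:comparable}. Thickness and Lemma~\ref{l:cand}(b) now give $\pr(|\Theta|\ge t/2)\ge c_2$ for a constant $c_2>0$. By Lemma~\ref{l:cand}(a), there is a constant $\theta_0<\pi$ with $\pr(|\Theta|>\theta_0)\le c_2/2$.

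Call a step from $x$ \textit{spread} if it uses the anchor kernel and $t_x\le|\Theta|\le\theta_0$, where $t_x=\delta W(x)^{-p}/(2\br{x})\le t/2$. Each step is spread with conditional probability at least some $c_3>0$. By Lemma~\ref{l:cand}(a), the law of the output on this event has Lebesgue density at most
\[
\int_{t_x\le|\theta|\le\theta_0}\frac{C\,\dd\theta}{|\theta|\,(\br{x}|\theta|)^P}\le CW(x)^{pP}.
\]

Now run the chain from $x$. Put $w=W(x)$ and $L=\lfloor u/(8\log C_1)\rfloor$. By \eqref{eq:short}, outside an event of probability at most $e^{-u/8}+(1-c_3)^L$, the energy stays below $w+u/2$ up to time $L$ and some step $i\le L$ is spread.

Fix $i\le L$, and restrict to the event that step $i$ is spread and $W_{i-1},W_i\le w+u/2$. Since $\mu$ is a constant multiple of $e^{-W}$, the law of $X_i$ on this event is dominated by the measure $C(w+u)^{pP}e^{w+u/2}\mu$. The kernel is fixed and preserves $\mu$, so the same measure dominates the restricted law of every later state. A union bound and \eqref{eq:mutail} give
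\[
\pr\Big(\max_{i\le n}W_i>w+u\Big)\le e^{-u/8}+(1-c_3)^L+CLn(w+u)^{pP+P/a}e^{-u/2}.\qedhere
\]
\end{proof}

\subsection{Proposition \ref{p:stable}}

\begin{proof}
\textit{Descent.} For all admissible $\gamma$ and all $x\in\X$ with $W(x)$ large, we claim that
\begin{equation}\label{eq:descent}
\int\{W(x)-W(y)-W(x)^\eta\}_+K_\gamma(x,\dd y)\ge cW(x)^{1-k}.
\end{equation}
In case (L), wherever the integrand is positive, the ratio in Lemma~\ref{l:first} is at least $e^{W(x)^\eta}\br{x}^{-2M}\ge c$. So \eqref{eq:descent} follows from \eqref{eq:index}. In case (G) we have $W(x)\ge c\br{x}^2$. Lemma~\ref{l:first} then gives \eqref{eq:descent} with $\eta=1/2$ and $k=(1+r)/2<1$.

\textit{Blocks.} If $k<1$, let each single step be a block and put $\beta'=0$. Otherwise let the blocks be the epochs and put $\beta'=\beta$. In both cases $k<1+\beta'$, and any $T$ consecutive steps meet at most $CT^{1/(1+\beta')}$ blocks. Choose
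\[
k<\lambda<1+\beta',\qquad 0<\varepsilon<\min\{\eta,\ \lambda-k,\ 1-\lambda/(1+\beta')\}.
\]
It suffices to treat large $w$. Fix $n$, and put $T=\lceil w^\lambda\rceil$ and $n_*=\max(0,n-T)$. The number $J$ of blocks that meet steps $n_*+1,\dots,n$ satisfies $Jw^\varepsilon\le w/4$.

Let $\Omega$ be the event that $W_t\le W_s+w^\varepsilon$ whenever $n_*\le s<t\le n$, $W_s\le2w$, and steps $s+1,\dots,t$ lie in one block. Apply Proposition~\ref{p:gain} conditionally on each $\F_s$, using part~(a) if $k<1$ and part~(b) otherwise. This gives
\[
\pr(\Omega^c)\le CT^2w^Ce^{-cw^\varepsilon}.
\]
On $\Omega$, induction over the blocks shows that if $W_s\le3w/2$, then $W_t\le W_s+w/4$ for $n_*\le s\le t\le n$. Consequently, on the event
\[
\Omega'=\Omega\cap\{W_{n_*}\le3w/2,\ W_n>w\},
\]
we have $3w/4<W_s\le2w$ for all $s\in[n_*,n]$. If $n\le T$, then $n_*=0$, and it follows that
\begin{equation}\label{eq:base}
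\pr(W_n>w)\le\pr(W_0>3w/4)+Ce^{-cw^\varepsilon}.
\end{equation}

\textit{Accumulated descent.} Let $n>T$. Put $Z_t=(W_{t-1}-W_t-w^\varepsilon)_+$, and let $D$ be the number of steps $t\in(n_*,n]$ with $Z_t>0$. Each such step changes the energy by $-Z_t-w^\varepsilon$. The other steps form at most $J+D$ runs, each within one block. On $\Omega'$, each run raises the energy by at most $w^\varepsilon$. Hence, on $\Omega'$,
\[
\sum_{t=n_*+1}^nZ_t\le W_{n_*}-W_n+Jw^\varepsilon\le w .
\]
When $3w/4<W_{t-1}\le2w$, we have $0\le Z_t\le2w$, and \eqref{eq:descent} gives $E(Z_t\mid\F_{t-1})\ge cw^{1-k}$. Since $e^{-z}\le1-z/3$ on $[0,2]$, successive conditioning yields
\[
\pr(\Omega')\le e\,E\prod_{t=n_*+1}^n\one\{3w/4<W_{t-1}\le2w\}e^{-Z_t/w}\le e(1-cw^{-k})^T\le Ce^{-cw^\varepsilon}.
\]
Therefore
\begin{equation}\label{eq:recursion}
\pr(W_n>w)\le\pr(W_{n-T}>3w/2)+Ce^{-cw^\varepsilon}.
\end{equation}

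Apply \eqref{eq:recursion} at the successive levels $(3/2)^lw$, $l=0,1,\dots$. The time index decreases at each application, so \eqref{eq:base} applies after finitely many of them. The error terms sum to at most $Ce^{-cw^\varepsilon}$.
\end{proof}

\subsection{Proposition \ref{p:contain}}

\begin{proof}
Fix an admissible $\gamma$ and write $K=K_\gamma$. No constant below depends on $\gamma$.

\medskip\noindent\textbf{Cases (G) and (L).} The moment bounds follow from Proposition~\ref{p:stable}, Assumption~\ref{a:reg} and \eqref{eq:mutail}. Lemma~\ref{l:first} gives
\[
K(x,\dd y)\ge cW(x)^{-r_0}\one_{B_*}(y)\,\dd y ,
\]
with $r_0=1$ in case (G) and $r_0=P/a$ in case (L). Run two chains with kernel $K$, one from $x$ and one from $\mu$. By this minorization, they can be coupled so as to merge with probability $cw^{-r_0}$ at each step at which both have energy at most $w$. Proposition~\ref{p:stable} applies to the first chain, since a constant parameter is an update rule. So, if $W(x)\le3w/4$,
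\[
\|K^\ell(x,\cdot)-\mu\|\le(1-cw^{-r_0})^\ell+\ell\{Ce^{-cw^\varepsilon}+\mu(W>w)\}.
\]
Thus $E\{\Delta_\ell(X_n)\}$ is at most this bound plus $\pr(W_n>3w/4)$. Taking $w=\ell^{1/(2r_0)}$ proves the claim.

\medskip\noindent\textbf{Case (H).} Let $A_i=\{2^i\le\br{x}<2^{i+1}\}$ for $i\ge0$, and let $\mu_i=\mu(\cdot\mid A_i)$. Then $\mu(A_i)\asymp2^{-\nu i}$, and Lemma~\ref{l:first} with $R=4$ gives
\begin{equation}\label{eq:shell}
K(x,\cdot)\ge c_0(\mu_i+\mu_{i+1})\qquad(x\in A_i).
\end{equation}
For $f\in L^2(\mu)$, put $d_i=\mu_{i+1}(f)-\mu_i(f)$. Invariance and \eqref{eq:shell} give
\[
\var_\mu f-\var_\mu(Kf)=\int\var_{K(x,\cdot)}f\ \mu(\dd x)\ge c_0\sum_i\mu(A_i)\big(\var_{\mu_i}f+d_i^2/2\big).
\]
On the other hand, $\var_\mu f\le\sum_i\mu(A_i)\{\var_{\mu_i}f+(\sum_{l<i}d_l)^2\}$. The Cauchy--Schwarz inequality gives the discrete Hardy inequality
\[
\sum_i2^{-\nu i}\Big(\sum_{l<i}d_l\Big)^2\le C\sum_i2^{-\nu i/2}\sum_{l<i}2^{-\nu l/2}d_l^2\le C\sum_l2^{-\nu l}d_l^2 .
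\]
Hence $\var_\mu(Kf)\le\varrho^2\var_\mu f$ for some $\varrho<1$. It follows that, for every measurable $A$,
\begin{equation}\label{eq:l2}
\mu_iK^t(A)\le\mu(A)+\varrho^t\{\mu(A)/\mu(A_i)\}^{1/2}.
\end{equation}

We turn this into a multi-step drift condition. Put $\alpha=\nu/(P+\nu)$. Then $\mu(W>w)\le Ce^{-\alpha w}$, and $\mu(A_i)\ge ce^{-\alpha W(y)}$ for $y\in A_i$. Start the chain at $x$ with $w=W(x)\ge\ell$. Choose $\varepsilon\in(0,1/2)$ with $\varrho^{1/2}e^{\alpha\varepsilon}<1$, and put $u=\varepsilon\ell$ and $L=\lfloor u/(4\log C_1)\rfloor\le\ell/2$.

By \eqref{eq:shell}, each step can be realized so that, with probability $c_0$, the new state is drawn from $\mu_i$ for the current shell $A_i$. By \eqref{eq:short}, except with probability $Ce^{-c\ell}$, the first such draw occurs by time $L$ and from a state of energy at most $w+u$. Applying \eqref{eq:l2} from that time, with $A=\{W>w-u\}$, gives
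\[
\pr(W_\ell>w-u)\le Ce^{-c\ell}+Ce^{-\alpha(w-u)}+C\varrho^{\ell/2}e^{\alpha u}\le Ce^{-c_4\ell}
\]
for some $c_4>0$. For $0<s\le1/4$, Proposition~\ref{p:gain}(a) and Jensen's inequality give $E\{e^{2s(W_\ell-w)}\}\le C_1^{4s\ell}$. So, by the Cauchy--Schwarz inequality,
\[
E\{e^{s(W_\ell-w)}\}\le e^{-s\varepsilon\ell}+C(C_1^{2s}e^{-c_4/2})^\ell .
\]
Let $V=e^{sW}$, a negative power of the density as in \citet{rt96}. Take $s$ so small that $C_1^{2s}e^{-c_4/2}<1$ and that $\mu(V)$ and $EV(X_0)$ are finite. Then take $\ell=\ell_0$ so large that the last display is at most $1/2$. Using Proposition~\ref{p:gain}(a) for $W(x)<\ell_0$ and for leftover steps, we obtain
\[
K^{\ell_0}V\le V/2+C,\qquad K^nV\le C2^{-n/\ell_0}V+C\quad(n\ge0).
\]
Since $n_j\to\infty$, the adaptive process satisfies $EV(X_{N_j})\le EV(X_{N_{j-1}})/2+C$ for large $j$. Hence $\sup_nEV(X_n)<\infty$, which gives the moment bounds.

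Finally we use Harris' theorem in the form of \citet{hm}. Suppose a kernel $\Pi$ satisfies $\Pi V\le V/2+b$, and $\Pi(x,\cdot)\ge\delta\nu_0$ on $\{V\le R\}$ for some $R>4b$, $\delta>0$ and probability measure $\nu_0$. Then $\Pi^n(x,\cdot)$ is within $CV(x)e^{-cn}$ of the invariant law, with constants depending only on $b$, $\delta$ and $R$. The sublevel sets of $V$ are bounded, so Lemma~\ref{l:first} gives such a minorization for $K$, and hence for $\Pi=K^{\ell_0}$. Thus $\Delta_\ell\le CVe^{-c\ell}$, and the claim holds with $\kappa=1$.
\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
(i) For $n$ in epoch $j$, we have $\pr(X_n\in\cdot)=EK_{\Gamma_j}^{\ell(n)}(X_{N_{j-1}},\cdot)$. Apply Proposition~\ref{p:contain}.

\medskip
(ii) Put $\bar f=f-\mu(f)$. For any probability measure $\nu_0$, the Cauchy--Schwarz inequality gives $|\nu_0(\bar f)|^2\le2\|\nu_0-\mu\|\{\nu_0(\bar f^2)+\mu(\bar f^2)\}$. Apply this to the conditional law of $X_t$ given $\F_s$, where $t-\ell(t)\le s\le t$. Taking expectations, and using Cauchy--Schwarz again with both parts of Proposition~\ref{p:contain}, we get
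\begin{equation}\label{eq:condmean}
\big\|E\{\bar f(X_t)\mid\F_s\}\big\|_{L^2}\le Ce^{-c(t-s)^\kappa}.
\end{equation}
Write $\bar f(X_t)=b_t+d_t$, where $b_t=E\{\bar f(X_t)\mid\F_{t-\ell(t)}\}$. Terms $d_t$ from different epochs are orthogonal. For $s\le t$ in the same epoch, \eqref{eq:condmean} gives
\[
|E(d_sd_t)|=\big|E\big[d_sE\{\bar f(X_t)\mid\F_s\}\big]\big|\le Ce^{-c(t-s)^\kappa}.
\]
It also bounds $\|b_t\|_{L^2}$. So, for all deterministic weights $\alpha_t\ge0$,
\begin{equation}\label{eq:weights}
\Big\|\sum_{t=1}^n\alpha_t\bar f(X_t)\Big\|_{L^2}\le C\Big(\sum_{t=1}^n\alpha_t^2\Big)^{1/2}+C\sum_{t=1}^n\alpha_te^{-c\,\ell(t)^\kappa}.
\end{equation}
Take $\alpha_t=1/n$. There are $O(n^{1/(1+\beta)})$ epochs up to time $n$, and each contributes $O(1/n)$ to the last sum. This is the stated error rate.

The rate is polynomial, so the Borel--Cantelli lemma gives almost sure convergence along $n=i^L$ for a large integer $L$. For $f\ge0$ the partial sums are monotone and $(i+1)^L/i^L\to1$, so convergence holds along all $n$. For general $f$, treat the positive and negative parts separately.

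\medskip
(iii) By (i), it suffices to prove convergence along $n=N_j+i$ for each fixed $i\ge1$. For large $j$, the law of $X_{N_j+i}$ is $EK^i_{\Gamma_{j+1}}(X_{N_j},\cdot)$. By Proposition~\ref{p:contain},
\[
EK^i_{\Gamma_j}(X_{N_j},\cdot)=EK^{n_j+i}_{\Gamma_j}(X_{N_{j-1}},\cdot)\to\mu
\]
in total variation. It remains to show that
\[
e_j:=E\|K^i_{\Gamma_{j+1}}(X_{N_j},\cdot)-K^i_{\Gamma_j}(X_{N_j},\cdot)\|\to0 .
\]
Under the second hypothesis this follows from $e_j\le iE\sup_x\|K_{\Gamma_{j+1}}(x,\cdot)-K_{\Gamma_j}(x,\cdot)\|$.

Under the first we use continuity, in the manner of \citet{rr07} and \citet{chotard}. For a compact $\mathcal C\subset\Y$, let $h_\delta(x)$ be the supremum of $\|K^i_\gamma(x,\cdot)-K^i_{\gamma'}(x,\cdot)\|$ over $\gamma,\gamma'\in\mathcal C$ with $|\gamma-\gamma'|\le\delta$. By Lemma~\ref{l:cont}, $h_\delta\to0$ pointwise as $\delta\to0$. The law of $X_{N_j}$ tends to $\mu$ by (i), so
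\[
\limsup_je_j\le\mu(h_\delta)+2\sup_j\pr(\Gamma_j\notin\mathcal C).
\]
Let $\delta\to0$, and then enlarge $\mathcal C$.
\end{proof}

\subsection{Corollary \ref{cor:moments}}

\begin{proof}
Since $\omega_n<1$ for $n\ge1$, each $\tilde\Sigma_n$ is positive definite, so \eqref{eq:rule} is an update rule. Unrolling the recursions gives the weights
\[
\alpha_{n,t}=\omega_t\prod_{i=t+1}^n(1-\omega_i),\qquad 0\le t\le n,
\]
where $t=0$ carries the initial value. They sum to one. They are nondecreasing in $t$, because $1/\omega_{t+1}-1/\omega_t\le1$. In particular they are at most $\omega_n$, so the first term in \eqref{eq:weights} tends to zero.

Fix integers $l$ and $L$. With finitely many exceptions, the times $t$ with $\ell(t)=l$ are at least $L$ apart. By monotonicity their total weight is at most $1/L+O(\omega_n)$. As $L$ is arbitrary, this weight tends to zero. Dominated convergence in $l$ shows that the second term in \eqref{eq:weights} also tends to zero.

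In cases (G) and (L), every polynomial is bounded by a multiple of a power of $W$. Let $v_*$ and $\Sigma_*$ be the mean and covariance of $\mu$. Then \eqref{eq:weights} gives, in $L^2$,
\[
\tilde v_n\to v_*,\qquad\sum_{t=1}^n\alpha_{n,t}(X_t-v_*)(X_t-v_*)^\top\to\Sigma_* .
\]
Replacing $v_*$ by $\tilde v_t$ changes the $t$th outer product by a term whose $L^1$ norm tends to zero as $t\to\infty$. Hence $\tilde\Sigma_n\to\Sigma_*$ in $L^1$. The matrix $\Sigma_*$ is positive definite because $\mu$ has a density. So $\Gamma_j$ converges in probability within $\Y$, and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

The finite warm-up of coordinate sweeps used by \citet{mt} does not affect this result. By the proof of Proposition~\ref{p:gain}(a), the state at its end satisfies Assumption~\ref{a:reg}, and the total weight of the earlier states tends to zero.

\subsection{Theorem \ref{thm:sharp}}

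\begin{proof}
By decreasing $b$ if necessary, we may assume $b<\infty$. Put $k=P(1/a-1/b)$ and fix $s$ with $\beta<s<k-1$.

\medskip\noindent\textbf{The target.} Let $r_i=i^{1/a}$, $\delta_i=i^{1/a-1}$ and $\rho_i=\delta_ii^{-s/P}$. With $e_1,e_2$ the first two coordinate vectors, put $(u_i,u_i')=(e_2,e_1)$ for odd $i$ and $(u_i,u_i')=(e_1,e_2)$ for even $i$. For $i\ge i_*$, where $i_*$ is large, let $B_i$ be the open ball of radius $\rho_i$ centered at
\[
z_i=r_iu_i'+r_{i-1}u_i .
\]
Thus $z_{i+1}-z_i=(r_{i+1}-r_{i-1})u_i$. Also $u_i'\cdot z_l=r_{l'}$, where $l'\in\{l-1,l\}$ has the parity of $i$, and $|l'-i|\ge|l-i|/2$ unless $l=i+1$.

For $l\ne i$, put $d_{il}=|l-i|\max(i,l)^{1/a-1}$, so that $|r_l-r_i|\asymp d_{il}\ge c\max(\delta_i,\delta_l)$. The radii are negligible on this scale, and the first two coordinates are positive on every ball. Hence, for $x\in B_i$ and $y\in B_l$,
\begin{equation}\label{eq:sep}
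|y\pm x|\ge cd_{il}\quad(l\ne i),\qquad|u_i'\cdot(y\pm x)|\ge cd_{il}\quad(l\ne i,i+1).
\end{equation}

Let $\mu$ be proportional to the function that equals $e^{-i}$ on $B_i$ and $e^{-|x|^b}$ outside the balls. On $B_i$ we have $|x|\asymp i^{1/a}$, and so $|x|^b\ge i$. Therefore $\mu$ is lower semi-continuous and satisfies \eqref{eq:envelope}. It is also thick. For $x\in B_i$, take $\rho=\min(1,\rho_i)$ and use the points of $B_i$. For other $x$, take $\rho=1$ and use the points with $|y|\le\max(1,|x|)$. In both cases the points used within distance $\rho$ of $x$ contain a ball of radius $\rho/2$.

\medskip\noindent\textbf{The update rule.} For a large $\Lambda$, chosen below, let $\Sigma_i=I+(\Lambda^2-1)u_iu_i^\top$. Start from $\gamma_0$ and keep $v=0$. If $X_{N_j}\in B_i$, move $\Sigma$ straight toward $\Sigma_i$ by the Frobenius distance $1/\log(j+1)$, stopping if $\Sigma_i$ is reached. Otherwise leave $\Sigma$ unchanged. All values satisfy $I\le\Sigma\le\Lambda^2I$. We call $K^{(i)}=K_{(0,\Sigma_i)}$ the kernel \textit{tuned} to $B_i$.

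Below, $c$ and $C$ do not depend on $\Lambda$, whereas $C_\Lambda$ may. The estimates hold for all $i$ large enough, depending on $\Lambda$.

\medskip\noindent\textbf{Upper bounds on jumps.} For $v=0$ and $\Sigma\ge I$, we claim that
\begin{equation}\label{eq:jump}
H_\gamma(x,\dd y)\le C\big\{|\Sigma^{-1/2}(y-x)|^{-P}+|\Sigma^{-1/2}(y+x)|^{-P}\big\}\dd y .
\end{equation}
Since $\det\Sigma\ge1$, a linear change of variables reduces this to $\Sigma=I$. Let $|\theta|\le\pi/2$ and $\tau=\sigma_\gamma(x)|\sin\theta|\asymp\sigma_\gamma(x)|\theta|$. As $\sigma_\gamma(x)\ge|x|$, we have $|y-x|\le|y-x\cos\theta|+\tau$. So \eqref{eq:f} gives
\[
f_\theta(x,y)\le C\tau^{2M}(\tau+|y-x|)^{-2M-P}.
\]
Integrating against $2\,\dd\theta/|\theta|$ gives at most $C|y-x|^{-P}$. The angles $|\theta|>\pi/2$ are treated in the same way, with $-x$ and $\pi-|\theta|$ in place of $x$ and $|\theta|$. Lemma~\ref{l:cand}(a) now gives \eqref{eq:jump}.

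Let $x\in B_i$ and $l\ge i/2$, $l\ne i$. Then $\rho_l^Pd_{il}^{-P}\le Ci^{-s}|l-i|^{-P}$. So \eqref{eq:sep} and \eqref{eq:jump} give, for every $\gamma$ that the rule can use,
\begin{align}
K_\gamma(x,B_l)&\le C_\Lambda i^{-s}|l-i|^{-P},\label{eq:any}\\
K^{(i)}(x,B_l)&\le Ci^{-s}|l-i|^{-P}\qquad(l\ne i+1).\label{eq:tuned}
\end{align}

Call a move from $B_i$ \textit{stray} if it lands outside all the balls, or in a ball $B_l$ with $|l-i|>i^{3/4}$. The balls with $l<i/2$ receive probability at most
\[
C_\Lambda i^{-P/a}\sum_{l<i}l^{P/a-P-s}\le C_\Lambda(i^{-P/a}\log i+i^{1-P-s}).
\]
If $U\ge e^{-i}$, an accepted point $y$ outside the balls satisfies $C\br{y}^{2M}e^{-|y|^b}>e^{-2i}$, so $|y|\le Ci^{1/b}$. Such points are at distance at least $cr_i$ from $\pm x$. By \eqref{eq:jump}, the complement of the balls receives probability at most $e^{-i}+C_\Lambda i^{-k}$. Combining these bounds with \eqref{eq:any}, and using $P\ge3$ and $k<P/a$, we get
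\begin{equation}\label{eq:stray}
K_\gamma(x,\text{stray})\le C_\Lambda(i^{-k}+i^{-s-3/2}).
\end{equation}

\medskip\noindent\textbf{A lower bound on exits.} Let $\gamma=(0,\Sigma_i)$, $x\in B_i$ and $t=1/(\Lambda i)$. Then $r_i/2\le\sigma_\gamma(x)\le2r_i$. For $\theta\in(t/2,t)$ and $y\in B_{i+1}$,
\[
\sigma_\gamma(x)\sin\theta\asymp\delta_i/\Lambda,\qquad y-x\cos\theta=(2/a)\delta_iu_i+o(\delta_i).
\]
The matrix $\Sigma_i^{-1/2}$ divides $u_i$ by $\Lambda$. Hence $|\zeta_\theta|\le C$, and $f_\theta(x,y)\ge c\Lambda^{P-1}\delta_i^{-P}$. Moreover $\Ls_\gamma(y)/\Ls_\gamma(x)\to e^{-1}$. So, with probability at least $c\Lambda^{P-1}i^{-s}$, the angle $\theta_t^*$ lies in $(t/2,t)$, is acceptable, and gives a point of $B_{i+1}$.

On this event the ellipse is $Y_\phi=x\cos\phi+\xi\sin\phi$, where $|\xi|\ge cr_i$ and $\xi$ has direction $u_i+o(1)$. The direction of $x$ is $(e_1+e_2)/\sqrt2+o(1)$. Therefore, for $t\le|\phi|\le\pi$,
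\[
|Y_\phi-x|\ge cr_i(1-\cos\phi+|\sin\phi|)\ge c\delta_i/\Lambda>2\rho_i .
\]
By Lemma~\ref{l:cand}(b) the output lies outside $B_i$. Since $\epsilon_A<1$, we conclude that
\begin{equation}\label{eq:exit}
K^{(i)}(x,B_i^c)\ge c\Lambda^{P-1}i^{-s}.
\end{equation}

\medskip\noindent\textbf{Escape.} Choose $\varepsilon>0$ with $\beta(1+\varepsilon)<s$, which is equivalent to $(1+s+\varepsilon)\beta/(1+\beta)<s$. Start the sampler at $z_{i_0}$, with $i_0$ large. Number its successive sojourns in the balls $h=i_0,i_0+1,\dots$, up to the first stray move. Let $T_h$ be the time at which sojourn $h$ begins and $I_h$ the index of its ball. Call sojourn $h$ \textit{regular} if all earlier ones were regular and ended with moves that were not stray, and if
\[
|I_h-h|\le h/2,\qquad T_h\le h^{1+s+\varepsilon}.
\]
The first sojourn is regular.

If the sampler enters a ball by time $n\ge2$ and remains there, its kernel becomes tuned within $C_\Lambda\log n$ updates. This takes at most $C_\Lambda n^{\beta/(1+\beta)}\log n$ steps. In a regular sojourn the delay is therefore at most a deterministic $D_h=o(h^s)$. Condition on the past at the start of such a sojourn, and write $i=I_h$. For any set $A$ disjoint from $B_i$, the probability of exiting into $A$ is at most
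\[
D_h\sup_{\gamma,\,x\in B_i}K_\gamma(x,A)+\frac{\sup_{x\in B_i}K^{(i)}(x,A)}{\inf_{x\in B_i}K^{(i)}(x,B_i^c)} .
\]
From this and \eqref{eq:any}--\eqref{eq:exit} we obtain three conditional bounds.
\begin{enumerate}
\item The exit is stray with probability at most $C_\Lambda(h^{s-k}+h^{-3/2})$.
\item The sojourn lasts more than $h^{s+\varepsilon}$ steps with probability at most $e^{-ch^\varepsilon}$.
\item For $l\ne i,i+1$ with $|l-i|\le i^{3/4}$, the exit is into $B_l$ with probability at most $\{C\Lambda^{1-P}+o(1)\}|l-i|^{-P}$, where $o(1)$ is uniform in $l$.
\end{enumerate}
The first two bounds are summable in $h$, since $k-s>1$.

Put $\chi_h=I_{h+1}-I_h-1$ if sojourn $h$ is regular and its exit is not stray, and $\chi_h=0$ otherwise. Let $\bar\chi_h$ be its conditional mean at the start of the sojourn. Since $\sum_{d\ge1}(d+1)d^{-P}<\infty$, the third bound lets us fix $\Lambda$ so that $|\bar\chi_h|\le1/4$ for all large $h$. It also gives $E(\chi_h^2)\le C\log h$. The martingale with increments $(\chi_h-\bar\chi_h)/h$ thus has variance at most $C\sum_{h\ge i_0}h^{-2}\log h$. By Doob's inequality, it stays in $[-1/8,1/8]$ with probability tending to one as $i_0\to\infty$. On that event, summation by parts gives $|\sum_{l=i_0}^h(\chi_l-\bar\chi_l)|\le h/4$, and hence
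\begin{equation}\label{eq:track}
\Big|\sum_{l=i_0}^h\chi_l\Big|\le h/2\qquad\text{for all }h\ge i_0 .
\end{equation}

For large $i_0$, with probability at least $1/2$, \eqref{eq:track} holds and no regular sojourn ends with a stray move or lasts more than $h^{s+\varepsilon}$ steps. On this event, if sojourn $h$ is regular, then
\[
|I_{h+1}-(h+1)|=\Big|\sum_{l=i_0}^h\chi_l\Big|\le h/2,\qquad T_{h+1}\le h^{1+s+\varepsilon}+h^{s+\varepsilon}\le(h+1)^{1+s+\varepsilon},
\]
so sojourn $h+1$ is regular as well. By induction $I_h\ge h/2$ for every $h$, and $|X_n|\to\infty$.
\end{proof}

\end{document}
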